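# Near-optimal deterministic PAC-Bayes via momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a noise-free optimiser can come to the best PAC-Bayes bound, which is attained by the Gibbs posterior. For damped Hamiltonian dynamics with a matched weight decay, we bound the population loss of the last iterate by a weighted average of the training curve. Neither the dimension nor the Hessian appears. Our main result compares this average with the Gibbs free energy, for convex objectives in any dimension and without any ergodicity assumption. The two agree up to a constant when the free energy grows as a power of the inverse temperature larger than $2/3$, or larger than $1/2$ for least squares. These exponents cannot be lowered. The guarantee extends to a stochastic momentum method whose number of steps is linear in the sample size. For least squares with a polynomial spectrum, the deterministic PAC-Bayes bound of gradient flow is worse by a power of the sample size.

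## 1. Introduction

A PAC-Bayes bound adds to the training loss a complexity term, which measures how far the law of the trained model has moved from a prior (McAllester, 1999; Catoni, 2007). The best trade-off between the two terms is achieved by the Gibbs posterior, and its value is the free energy. The usual way to approach this value is to inject noise during training, as in Langevin dynamics.

Clerico et al. (2025) showed that a PAC-Bayes bound can be computed when the only noise is in the initialisation. For gradient flow, their complexity contains the integral of the Laplacian of the objective along the path. For momentum schemes the Hessian drops out, but the bound pays $d\sum_k\log(1/\mu_k)$, where $d$ is the number of parameters and $\mu_k$ are the momentum coefficients. They propose non-linear damping to soften this dependence on $d$. They also point out that their bound cannot simply be used as a training objective, since changing the objective changes the bound.

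This raises the question of how good such a bound can be. *Can a noise-free first-order method certify a value close to that of the Gibbs posterior?* We show that gradient flow on the training objective does not, even for least squares, and that momentum does for a large class of problems.

The first step is to note that the factor $d$ comes from the choice of prior on the velocity. If this prior cools at the rate imposed by the friction, and the weight decay is proportional to its temperature, the whole bound becomes an average of the training curve. This is an application of a classical identity from statistical physics, and it holds for non-convex objectives.

The main step is to prove that this average is small. The dynamics never mixes, and its law may stay far from every Gibbs posterior. Nevertheless, for convex objectives we bound the average in terms of the free energy, with explicit dimension-free constants and a sharp exponent (Theorem 3 and Proposition 5). The proof builds on a transport argument of Lu (2026). We then obtain the same guarantee for an implementable algorithm (Theorem 7), and apply the results to least squares, separable classification and wide networks.

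## 2. Notation and setting

A training dataset $s\sim\mu^m$ consists of $m\ge3$ independent examples from $\mathcal Z$. For a hypothesis $h\in\mathbb R^d$ and a loss $\ell(h,z)$, we write $\mathcal L_s(h)$ for the empirical loss and $\mathcal L_{\mathcal Z}(h)$ for the population loss. Training uses an objective $\mathcal C_s:\mathbb R^d\to[0,\infty)$, jointly measurable in $(s,h)$. We set $\rho_0=\mathcal N(0,\mathrm{Id})$ and $\pi=\rho_0\otimes\rho_0$, and we identify measures with their densities. We assume that
$$c_s=\int\mathcal C_s\,\mathrm d\rho_0<\infty .$$
The symbol $\mathbb E_s$ denotes expectation over the randomness of the algorithm, with $s$ fixed.

Consider an algorithm with output $h$. We call a random variable $B$ an *admissible complexity* if
$$\mathbb E_s\big[e^{-B}\phi(h)\big]\le\int\phi\,\mathrm d\rho_0\qquad\text{for every $s$ and every measurable }\phi\ge0. \tag{1}$$
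Let $\Psi:\mathbb R^2\to\mathbb R$ be measurable. Taking $\phi=e^{m\Psi(\mathcal L_s,\mathcal L_{\mathcal Z})}$ and applying Markov's inequality gives the disintegrated PAC-Bayes bound (Catoni, 2007; Rivasplata et al., 2020): with probability at least $1-\delta$,
$$\Psi\big(\mathcal L_s(h),\mathcal L_{\mathcal Z}(h)\big)\le\frac1m\Big(B+\log\frac\xi\delta\Big),\qquad \xi=\int e^{m\Psi(\mathcal L_{\bar s}(\bar h),\mathcal L_{\mathcal Z}(\bar h))}\,\mathrm d\mu^m(\bar s)\,\mathrm d\rho_0(\bar h). \tag{2}$$
For the gradient flow $\partial_th_t=-\nabla\mathcal C_s(h_t)$ with $h_0\sim\rho_0$, the admissible complexity found by Clerico et al. (2025) is
$$\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal C_s(h_t)\,\mathrm dt. \tag{3}$$

We compare algorithms through the *certificate*
$$W=m\,\mathcal C_s(h)+B .$$
Suppose that $\ell\in[0,1]$ and $\mathcal L_s\le\mathcal C_s$. Catoni's choice $\Psi(u,v)=(1-e^{-1})v-u$ has $\xi\le1$, because $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$. Hence, with probability at least $1-\delta$,
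$$\mathcal L_{\mathcal Z}(h)\le\frac e{e-1}\cdot\frac{W+\log(1/\delta)}m. \tag{4}$$
Using Jensen's inequality in place of Markov's gives $\mathbb E\mathcal L_{\mathcal Z}(h)\le\frac e{e-1}\mathbb EW/m$.

Our benchmark is the *free energy* at inverse temperature $b\ge0$,
$$\mathcal F_s(b)=-\log\int e^{-b\,\mathcal C_s}\,\mathrm d\rho_0=\min_\nu\Big\{b\int\mathcal C_s\,\mathrm d\nu+\mathrm{KL}(\nu\|\rho_0)\Big\}.$$
It is concave and non-decreasing, and $0\le\mathcal F_s(b)\le b\,c_s$. Taking $\phi=e^{-m\mathcal C_s}$ in (1) and using Jensen's inequality, we see that every algorithm and every admissible complexity satisfy
$$\mathbb E_sW\ge\mathcal F_s(m). \tag{5}$$
Equality holds for a draw from the Gibbs posterior, with $B$ its log-density relative to $\rho_0$.

## 3. Disintegrated PAC-Bayes for continuous-time momentum flows

In this section $\mathcal C_s$ is twice continuously differentiable. Fix $T>0$ and a continuously differentiable, non-decreasing schedule $(\beta_t)_{t\le T}$ with $\beta_0=1$. We study the damped Hamiltonian dynamics
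$$\partial_th_t=v_t\,;\qquad\partial_tv_t=-\frac{\dot\beta_t}{2\beta_t}\,v_t-\frac1{\beta_t}\,h_t-\nabla\mathcal C_s(h_t)\,;\qquad(h_0,v_0)\sim\pi. \tag{6}$$
Thus one schedule determines both the friction and the weight decay. Section 6 treats other choices.

**Theorem 1.** *For the dynamics (6), the quantity*
$$B_T=\mathcal C_s(h_0)+\int_0^T\mathcal C_s(h_t)\,\dot\beta_t\,\mathrm dt-\beta_T\,\mathcal C_s(h_T)$$
*is an admissible complexity for $h_T$. In particular, (2) holds with $B=B_T$.*

When $\beta_T=m$, the last term cancels in the certificate, and (4) gives the following.

**Corollary 2.** *Let $\ell\in[0,1]$, $\mathcal L_s\le\mathcal C_s$ and $\beta_T=m$. With probability at least $1-\delta$ on $(s,h_0,v_0)$,*
$$\mathcal L_{\mathcal Z}(h_T)\le\frac e{e-1}\cdot\frac{W+\log(1/\delta)}m,\qquad W=\mathcal C_s(h_0)+\int_0^T\mathcal C_s(h_t)\,\dot\beta_t\,\mathrm dt .$$

The weights in $W$ have total mass $m$, so $W/m$ is an average of the training curve. To see what has been gained, take $\mathcal C_s\equiv0$. Then $B_T=0$, whereas the complexity of Clerico et al. (2025) for the same flow has mean $\frac d2(\log m-1+\frac1m)$.

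**Proof of Theorem 1.** Put $p_t=\sqrt{\beta_t}\,v_t$ and $\zeta_t=(h_t,p_t)$. Then (6) becomes
$$\partial_th_t=\beta_t^{-1/2}p_t\,;\qquad\partial_tp_t=-\beta_t^{-1/2}\big(h_t+\beta_t\nabla\mathcal C_s(h_t)\big). \tag{7}$$
The energy $E_t=\frac12\|\zeta_t\|^2+\beta_t\mathcal C_s(h_t)$ satisfies
$$0\le\partial_tE_t=\dot\beta_t\,\mathcal C_s(h_t)\le(\dot\beta_t/\beta_t)\,E_t, \tag{8}$$
so solutions do not blow up in either direction of time. The vector field in (7) is divergence-free. Hence $\zeta_0\mapsto\zeta_T$ is a bijection of $\mathbb R^{2d}$ that preserves Lebesgue measure.

Integrating (8) gives $B_T=\frac12(\|\zeta_T\|^2-\|\zeta_0\|^2)$, that is, $e^{-B_T}\pi(\zeta_0)=\pi(\zeta_T)$. Therefore
$$\mathbb E_s\big[e^{-B_T}\phi(h_T)\big]=\int\phi(h_T)\,\pi(\zeta_T)\,\mathrm d\zeta_0=\int\phi\,\mathrm d\rho_0.\qquad\blacksquare$$

We now turn to the size of $W$. We use the schedule
$$\beta_t=(1+\alpha t/2)^2,\qquad T=2(\sqrt m-1)/\alpha, \tag{9}$$
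where $\alpha>0$ is a constant. The friction is then $1/(t+2/\alpha)$, which decays like that of Nesterov's flow (Su et al., 2016).

We assume that there are $q,A\ge1$ such that, for all $h$ and $h'$,
$$(h-h')\cdot\nabla\mathcal C_s(h)\ \ge\ q\,\mathcal C_s(h)-A\,\mathcal C_s(h')-\frac{\|h-h'\|^2}{4m}. \tag{10}$$
This covers three cases, checked in Appendix A.3.

- If $\mathcal C_s+\|\cdot\|^2/(4m)$ is convex, and in particular if $\mathcal C_s$ is convex, then (10) holds with $q=A=1$.
- If $\mathcal C_s^{1/r}$ is convex for some $r>1$, then (10) holds for every $q\in[1,r)$, with $A=\big(\frac{r-1}{r-q}\big)^{r-1}$. Least squares has $r=2$.
- If $\log\mathcal C_s$ is convex, as for a linear model with the exponential loss, then (10) holds for every $q\ge1$, with $A=e^{q-1}$.

**Theorem 3.** *Assume (10). Let $\varepsilon\in(0,1]$ and $0<\alpha\le\varepsilon^{3/2}/162$, and set*
$$\kappa=\frac{2+\varepsilon}{2+q}.$$
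*In every dimension $d$, the certificate of the dynamics (6) with schedule (9) satisfies*
$$\mathcal F_s(m)\ \le\ \mathbb E_sW\ \le\ (1+\varepsilon)\,m^\kappa\left(c_s+\frac1{2+q}\int_1^m\frac{\mathcal F_s(Ab)}{b^{1+\kappa}}\,\mathrm db\right). \tag{11}$$

No Lipschitz or smoothness constant enters (11), and the schedule does not depend on the objective. For convex objectives we get two explicit consequences.

**Corollary 4.** *In Theorem 3, let $q=A=1$ and $\varepsilon\le1/2$, so that $\kappa=(2+\varepsilon)/3$.*

*(i) Suppose that $\mathcal F_s(b)\le b\,\mathcal C^\star+Db^a$ on $[1,m]$, with $\mathcal C^\star,D\ge0$ and $a>\kappa$. Then*
$$\frac{\mathbb E_sW}m\le(1+\varepsilon)\left(\frac{\mathcal C^\star}{1-\varepsilon}+\frac{D\,m^{a-1}}{3(a-\kappa)}+c_s\,m^{\kappa-1}\right).$$

*(ii) With no assumption on $\mathcal F_s$,*
$$\frac{\mathbb E_sW}m\le6\,c_s^\kappa\left(\frac{\mathcal F_s(m)+c_s}m\right)^{1-\kappa}.$$

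Suppose that $c_s=O(1)$. If $\mathcal F_s(b)\asymp b^a$ with $a>2/3$, then (i) and (5) show that, for small $\varepsilon$, the flow is within a constant factor of the best certificate of any algorithm, noisy or not. Part (ii) shows that $\mathbb E_sW/m$ tends to zero whenever the optimal bound does.

The exponent $2/(2+q)$ is sharp, and a different schedule cannot improve it.

**Proposition 5.** *Let $r\ge1$ and $\mathcal C_s(h)=\big((h^1)^2+m^{-2/r}\big)^{r/2}$, where $h^1$ is the first coordinate of $h$. Then $\mathcal C_s^{1/r}$ is convex, $c_s=O_r(1)$ and $\mathcal F_s(m)\le\frac1r\log m+O_r(1)$. However, for every schedule with $\beta_T=m$,*
$$\mathbb E_sW\ge\tfrac17\,m^{2/(2+r)}-1 .$$

The proofs are in Appendix A. The idea behind Theorem 3 is as follows. Let $w$ be the expected area under the training curve up to inverse temperature $\beta$. Its derivative in $\log\beta$ is the potential energy $V=\beta\,\mathbb E_s\mathcal C_s$. The easy bound $V\le w$ only shows that $w$ grows at most linearly in $\beta$.

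We prove that, on average over a time window, $(2+q)V$ is at most about $2w+\mathcal F_s(A\beta)$. This is a virial inequality. The classical test field $h-h^\star$ would leave an error of order $d$, namely the kinetic energy. Using instead the optimal transport displacement towards the Gibbs posterior turns that error into a relative entropy, which $w$ controls.

## 4. Discrete time dynamics

We discretise (7) by solving its linear part exactly, as is done for Hamiltonian Monte Carlo in infinite dimension (Beskos et al., 2011). Given angles $\theta_k$, step sizes $\eta_k$ and vector fields $g_k$, we draw $(h_0,p_0)\sim\pi$ and iterate
$$h_{k+1}=h_k\cos\theta_k+p_k\sin\theta_k\,;\qquad p_{k+1}=p_k\cos\theta_k-h_k\sin\theta_k-\eta_k\,g_k(h_{k+1}). \tag{12}$$
Eliminating $p_k$ gives a heavy-ball recursion with momentum coefficient $\sin\theta_k/\sin\theta_{k-1}$ and with weight decay.

**Theorem 6.** *Let the maps $g_k:\mathbb R^d\to\mathbb R^d$ be Borel. They, together with $\theta_k$, $\eta_k$ and the number of steps $K$, may depend measurably on $s$ and on randomness independent of $(h_0,p_0)$. Then*
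$$B_K=\tfrac12\big(\|h_K\|^2+\|p_K\|^2-\|h_0\|^2-\|p_0\|^2\big)$$
*is an admissible complexity for $h_K$.*

**Proof.** Condition on $s$ and on the auxiliary randomness. Each step is a rotation followed by a shear $(h,p)\mapsto(h,p-\eta g(h))$. The shear is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. We conclude as in the proof of Theorem 1. $\blacksquare$

The bound is computed from four norms. It holds at any step size and for mini-batch gradients. It also covers ReLU networks, whose gradients are discontinuous.

To transfer Theorem 3, we place the gradient steps at Poisson times, following the continuised method of Even et al. (2021). Let $\mathcal C_s=\frac1m\sum_{z\in s}\hat\ell(\cdot,z)$ and fix $\alpha,\eta>0$. Let $b_1<\dots<b_{K-1}$ be the points of a Poisson process of intensity $1/(\alpha\eta)$ on $(1,m)$, and put $b_0=1$ and $b_K=m$. In (12), take
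$$\theta_k=\frac1\alpha\log\frac{b_{k+1}}{b_k},\qquad g_k=\nabla\mathcal C_{s_k},\qquad\eta_k=\eta\ \text{ for }k<K-1,\qquad\eta_{K-1}=0. \tag{13}$$
Here the $s_k$ are independent uniform mini-batches of any fixed size between $1$ and $m$, and $\mathcal C_{s_k}$ is the average of $\hat\ell$ over $s_k$.

**Theorem 7.** *Suppose that each $\hat\ell(\cdot,z)$ is non-negative with $M$-Lipschitz gradient, and that $\mathcal C_s$ satisfies (10). Take $\varepsilon,\alpha,\kappa$ as in Theorem 3, and $\eta\le\varepsilon\alpha/(8M)$. Then the certificate $W=m\,\mathcal C_s(h_K)+B_K$ of (12)–(13) satisfies (11).*

The expected number of gradient steps is $(m-1)/(\alpha\eta)$. With the largest permitted $\alpha$ and $\eta$, this is $O(Mm/\varepsilon^4)$ in every dimension, even with batches of size one. The proof is in Appendix A.

## 5. Examples with closed-form results

The proofs for this section are in Appendix B.

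### 5.1 Least squares with a polynomial spectrum

A linear model on fixed features, with square loss and realisable labels, has objective
$$\mathcal C_s(h)=\tfrac12(h-h^\star)^\top H(h-h^\star),$$
where $H$ is the empirical second-moment matrix of the features. Let $d\ge m$. Suppose that the non-zero eigenvalues of $H$ are $\lambda_i=i^{-\omega}$ for $i\le m$, with $\omega>1$. Suppose also that the coordinates of $h^\star$ in an eigenbasis lie in $[-1,1]$.

**Proposition 8.** *As $m\to\infty$, the following hold uniformly in $d$.*

*(i) The optimal certificate is $\mathcal F_s(m)\asymp m^{1/\omega}$.*

*(ii) For gradient flow with the complexity (3), $\inf_{T\ge0}\mathbb E_sW\gtrsim m^{\omega/(2\omega-1)}$.*

*(iii) If $\omega<2$, the flow (6) with schedule (9) and a small enough constant $\alpha$ has $\mathbb E_sW\asymp m^{1/\omega}$. If $\omega\ge2$, then for every $\varepsilon'>0$ a small enough constant $\alpha$ gives $\mathbb E_sW\lesssim m^{1/2+\varepsilon'}$.*

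The exponent $\omega/(2\omega-1)$ exceeds both $1/\omega$ and $1/2$. Momentum therefore improves on gradient flow by a power of $m$ for every $\omega>1$. For instance, at $\omega=3/2$ the bound on the population loss goes from $m^{-1/4}$ to the optimal $m^{-1/3}$.

### 5.2 Separable classification

For log-convex objectives we can let $q$ grow with $m$, which makes the factor $m^\kappa$ bounded. This yields fast rates.

**Proposition 9.** *Suppose that, $\mu$-almost surely, $\|x\|\le1$, $y\in\{-1,1\}$ and $y\,h^\star\cdot x\ge\gamma>0$, for a fixed unit vector $h^\star$. Let $\ell$ be the $0$–$1$ loss and $\mathcal C_s(h)=\frac1m\sum_{(x,y)\in s}e^{-y\,h\cdot x}$. The flow (6) with schedule (9) and $\alpha=1/162$ satisfies*
$$\mathbb E\,\mathcal L_{\mathcal Z}(h_T)\le\frac e{e-1}\cdot\frac{\mathbb EW}m=O\left(\frac{\log^2m}{\gamma^2m}\right).$$

### 5.3 Wide neural networks

Condition (10) tolerates some non-convexity. Consider the network
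$$F_h(x)=\frac1{\sqrt n}\sum_{j=1}^na_j\,\sigma(w_j\cdot x),\qquad h=(w_1,\dots,w_n),$$
with fixed signs $a_j$, inputs $\|x\|\le1$, and a $C^2$ activation such that $|\sigma'|,|\sigma''|\le1$. Let $\hat\ell(h,z)=l_y(F_h(x))$, where $l_y\ge0$ is convex and $C^2$, with $|l_y'|,l_y''\le R$.

**Proposition 10.** *If $n\ge4R^2m^2$, then Theorems 3 and 7 apply with $q=A=1$ and $M=2R$.*

The benchmark here is the free energy of the finite network itself, and no assumption on the spectrum of its tangent kernel is needed.

## 6. Extension to other schedules

The dimension can be removed from the bound for any friction and weight decay. Let $\Gamma_t$ and $\Lambda_t$ be continuous and independent of the data, let $\mathcal C_s$ be $C^2$, and consider
$$\partial_th_t=v_t\,;\qquad\partial_tv_t=-\Gamma_tv_t-\Lambda_th_t-\nabla\mathcal C_s(h_t)\,;\qquad(h_0,v_0)\sim\pi.$$
Define $(a_t,j_t,\beta_t)$ by the linear system
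$$\dot a=2\Lambda j,\qquad\dot j=\Gamma j-a+\Lambda\beta,\qquad\dot\beta=2\Gamma\beta-2j,\qquad(a_0,j_0,\beta_0)=(1,0,1).$$

**Proposition 11.** *The bound (2) holds for $h_T$ with*
$$B=\mathcal C_s(h_0)-\beta_T\mathcal C_s(h_T)+\int_0^T\Big(\dot\beta_t\,\mathcal C_s(h_t)-j_t\,h_t\cdot\nabla\mathcal C_s(h_t)\Big)\mathrm dt,$$
*provided that $\rho_0$ is replaced in the definition of $\xi$ by $\mathcal N\big(0,\beta_Te^{-2\int_0^T\Gamma}\,\mathrm{Id}\big)$.*

**Proof.** Solutions exist in both directions of time, by Grönwall's inequality applied to $\frac12\|h\|^2+\frac12\|v\|^2+\mathcal C_s(h)$. Let
$$Q_t(h,v)=\tfrac12\big(a_t\|h\|^2+2j_t\,h\cdot v+\beta_t\|v\|^2\big).$$
This is the quadratic invariant of the linear oscillator obtained when $\mathcal C_s=0$ (cf. Lewis, 1967). Along the full flow, $\frac{\mathrm d}{\mathrm dt}Q_t(h_t,v_t)=-(j_th_t+\beta_tv_t)\cdot\nabla\mathcal C_s(h_t)$. Integrating by parts gives $B=Q_T(h_T,v_T)-Q_0(h_0,v_0)$.

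The determinant $D_t=a_t\beta_t-j_t^2$ solves $\dot D=2\Gamma D$. So $Q_T$ is positive definite, and the flow has Jacobian determinant $D_T^{-d/2}$. Changing variables shows that $\mathbb E_s[e^{-B}\phi(h_T)]$ is the integral of $\phi(h)$ against the density $(2\pi)^{-d}D_T^{d/2}e^{-Q_T}$. The $h$-marginal of this density is the stated Gaussian, and Markov's inequality concludes the proof. $\blacksquare$

**Homogeneous networks without weight decay.** If $\Lambda=0$, then $a_t=1$ and $j_t\le0$. Take a $C^2$ network that is positively homogeneous of degree $N$ in $h$, trained with the logistic loss $l$. Euler's identity and the inequality $u\,l'(u)\le l(u)$ give $h\cdot\nabla\mathcal C_s\le N\mathcal C_s$. Hence
$$B\le\mathcal C_s(h_0)+\int_0^T(\dot\beta_t+N|j_t|)\,\mathcal C_s(h_t)\,\mathrm dt,$$
so the training curve again controls the complexity, at any width.

## 7. Comparison with the literature

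### 7.1 Comparison with other PAC-Bayes bounds

Our bounds use the change-of-variables argument of Clerico et al. (2025), with a prior that follows the data-free dynamics. Priors that evolve during training were used for noisy algorithms by Mou et al. (2018). Compared with Clerico et al. (2025), we remove the dimension from the momentum bound, and in discrete time we need no smoothness or step-size condition for validity. Proposition 8 quantifies the gain over their bound for gradient flow. They also recall that Langevin marginals can be reproduced by a deterministic flow, but running that flow requires the evolving density.

Harel et al. (2025) bound the complexity of Langevin dynamics by $\beta c_s$ at all times, using a Gibbs stationary law. Theorem 1 with a constant schedule is a pathwise counterpart of their result. A complexity linear in $\beta$ does not capture the growth of the free energy. In Section 5.1, adding it to the equilibrium training loss gives the same rate as gradient flow.

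Maurer et al. (2026) express the complexity of the Gibbs posterior as the area under the curve of *equilibrium* training losses. They approach this value with Markov processes that converge to that posterior. In Corollary 2 the curve is that of one deterministic run, and no approximation error has to be estimated.

### 7.2 Comparison with the Hamiltonian literature

For $\phi=e^{-m\mathcal C_s}$, the identity in the proof of Theorem 1 is Jarzynski's (1997) equality, with $W$ as the work. Deterministic cooling of the velocity also underlies Hamiltonian importance sampling (Neal, 2005; Caterini et al., 2018). We claim no novelty for this identity. It gives the lower bound in (11), while our contribution is the upper bound. Classical upper estimates for slowly driven systems rely on integrability or on ergodicity of the energy shells (e.g. Ott, 1979).

Lu (2026) paired the momentum with the Brenier displacement, and controlled the resulting stress term by the conditional entropy of the velocity, to obtain sharp rates for underdamped Langevin dynamics. Related entropy inequalities appear in the analysis of randomised Hamiltonian Monte Carlo (see Bou-Rabee, 2026). Time averages of Hamiltonian trajectories are used for convex optimisation by Wang et al. (2026). These works have a fixed potential, and obtain convergence by perturbing or resetting the velocity.

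Lemma 13 adapts Lu's mechanism to a moving potential. It uses a single transport map for a whole time window, so the law needs no regularity in time. To our knowledge, Theorem 3 is the first dimension-free bound on the work of an isolated Hamiltonian system in terms of its free energy, for general convex potentials.

### 7.3 Comparison with stability and information-theoretic bounds

The information-theoretic bound of Pensia et al. (2018) for momentum requires noise at every step. Stability bounds (Hardt et al., 2016; Lei et al., 2026) require regularity of the loss being certified. Moreover, the uniform stability of Nesterov's method can deteriorate exponentially, even on convex problems (Attia and Koren, 2021). The bound (2) applies to any bounded measurable loss. On the other hand, our optimality claims are relative to PAC-Bayes bounds with prior $\rho_0$. Other techniques may give smaller risk bounds for particular convex problems.

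## 8. Conclusion

Friction in a momentum method acts as an annealing schedule, and the training curve then serves as a generalisation certificate. For convex objectives whose free energy grows fast enough, this certificate matches that of the Gibbs posterior up to a constant, with no noise after initialisation.

The results have some limitations. They require a random initial velocity. The comparison with the free energy holds in expectation and needs (10), and its constants have not been optimised. In discrete time, we proved this comparison only for a randomised schedule. Finally, Proposition 5 leaves open whether some other noise-free method, perhaps one using the non-linear damping of Clerico et al. (2025), can go below the exponent $2/3$ without paying for the dimension.

## References

- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
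- A. Beskos, F. Pinski, J. M. Sanz-Serna and A. Stuart. Hybrid Monte Carlo on Hilbert spaces. *Stochastic Processes and their Applications*, 121, 2011.
- N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.
- A. Caterini, A. Doucet and D. Sejdinovic. Hamiltonian variational auto-encoder. *NeurIPS*, 2018.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025. arXiv:2209.02525.
- L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.
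- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78, 1997.
- Y. Lei, Z. Wang and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- H. R. Lewis. Classical and quantum systems with time-dependent harmonic-oscillator-type Hamiltonians. *Physical Review Letters*, 18, 1967.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
- A. Maurer, E. Mirzaei and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. *ICML*, 2026. arXiv:2510.06028.
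- D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
- R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.
- W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. *COLT*, 2018.
- R. Neal. Hamiltonian importance sampling. Talk at the Banff International Research Station, 2005.
- E. Ott. Goodness of ergodic adiabatic invariants. *Physical Review Letters*, 42, 1979.
- A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
- W. Su, S. Boyd and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 17, 2016.
- X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson and A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.

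## Appendix A. Omitted proofs of Sections 3 and 4

We fix $s$ and drop it from $\mathcal C_s$, $\mathcal F_s$ and $\mathbb E_s$. We prove Theorems 3 and 7 together, using the time variable
$$\tau=\alpha^{-1}\log\beta\in[0,\tau_\star],\qquad\tau_\star=\alpha^{-1}\log m,\qquad\beta(\tau)=e^{\alpha\tau}.$$
Primes denote derivatives in $\tau$. In both cases we have a process $\zeta_\tau=(h_\tau,p_\tau)$ started from $\pi$.

- *The flow.* Under (9), $\mathrm d\tau=\beta_t^{-1/2}\mathrm dt$. So (7) reads $h'=p$, $p'=-h-\beta\nabla\mathcal C(h)$. We set $\tilde\alpha=\alpha$.
- *The discrete algorithm.* Let $h'=p$ and $p'=-h$ between the points of a Poisson process of intensity $\beta(\tau)/\eta$. At each point, $p$ jumps by $-\eta g(h)$, where $g$ is a fresh mini-batch gradient. The value $\zeta_{\tau_\star}$ is the output $(h_K,p_K)$ of (12)–(13). We set $\tilde\alpha=\alpha+\eta M$.

Let $f_\tau$ be the law of $\zeta_\tau$, and define
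$$V(\tau)=\beta(\tau)\,\mathbb E\,\mathcal C(h_\tau),\qquad w(\tau)=\tfrac12\mathbb E\big[\|\zeta_\tau\|^2-\|\zeta_0\|^2\big]+V(\tau).$$
Then $w(0)=c_s$ and $w(\tau_\star)=\mathbb EW$.

### A.1 A virial inequality

**Lemma 12.** *For both processes, $\mathbb E\|\zeta_\tau\|^2$ and $V(\tau)$ are bounded on $[0,\tau_\star]$, and the following hold.*

*(a) The law $f_\tau$ has a positive density, and $\mathrm{KL}(f_\tau\|\pi)\le w(\tau)-V(\tau)$.*

*(b) The function $w$ is absolutely continuous, and $0\le w'\le\tilde\alpha V\le\tilde\alpha w$ almost everywhere.*

*(c) Let $u(h)=h-S(h)$, where $S$ is smooth and bounded with bounded Jacobian. Let $\chi$ be $C^1$ on a closed interval $I\subset[0,\tau_\star]$ and vanish at its endpoints. Then*
$$\mathbb E\int_I\chi\,\Big(p_\tau^\top\nabla u(h_\tau)\,p_\tau-u(h_\tau)\cdot\big(h_\tau+\beta\nabla\mathcal C(h_\tau)\big)\Big)\mathrm d\tau=-\int_I\chi'\,\mathbb E[u(h_\tau)\cdot p_\tau]\,\mathrm d\tau.$$

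**Proof.** For the flow, (8) bounds the energy by $m$ times its initial value, which is integrable. For the discrete algorithm, there is a constant $c$ such that $\|g(h)\|\le c(1+\|h\|)$ for every batch. Hence $1+\|\zeta_\tau\|\le(1+\eta c)^K(1+\|\zeta_0\|)$. This has moments of all orders, since $K-1$ is Poisson. In addition, $\mathcal C$ grows at most quadratically.

(a) Condition on the jump times and batches, if any. The map $\zeta_0\mapsto\zeta_\tau$ is then a volume-preserving bijection, so the conditional density at $\zeta_\tau$ equals $\pi(\zeta_0)>0$. The relative entropy of the conditional law with respect to $\pi$ is therefore the conditional mean of $\frac12(\|\zeta_\tau\|^2-\|\zeta_0\|^2)$. Convexity of relative entropy gives (a). In particular, $V\le w$.

(b) For the flow, $w'=\alpha V$ by (8). For the discrete algorithm, apply Dynkin's formula to $\frac12\|\zeta\|^2+\beta\mathcal C(h)$, which the moment bounds above justify. The motion between jumps contributes $\alpha\beta\mathcal C+\beta\,p\cdot\nabla\mathcal C$. The jumps contribute $-\beta\,p\cdot\nabla\mathcal C+\frac12\beta\eta\,\mathbb E_g\|g\|^2$, where $\mathbb E_g$ averages over the batch. Thus
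$$w'=\alpha V+\tfrac12\beta\eta\,\mathbb E\,\mathbb E_g\|g(h_\tau)\|^2 .$$
A non-negative function $\psi$ with $M$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2M\psi$. So $\mathbb E_g\|g\|^2\le2M\mathcal C$, and (b) follows.

(c) For the flow, the bracket is the derivative of $u(h_\tau)\cdot p_\tau$, and we integrate by parts along each path. For the discrete algorithm, a jump changes $u\cdot p$ by $-\eta\,u\cdot g$ and occurs at rate $\beta/\eta$. So $u\cdot p$ minus the time integral of the same bracket is a martingale. We take expectations and integrate by parts. $\blacksquare$

We will use the following standard facts on optimal transport (Brenier, 1991; McCann, 1997, Theorem 4.4; Evans and Gariepy, 1992, Sections 6.3–6.4). Let $\bar\rho$ be a positive probability density with finite second moment, and let $\nu$ be a compactly supported probability density. There is a convex Lipschitz function $\varphi$ on $\mathbb R^d$ such that $S=\nabla\varphi$ pushes $\bar\rho$ forward to $\nu$. Its Alexandrov Hessian $G$ is almost everywhere positive definite and satisfies
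$$\bar\rho(h)=\nu(S(h))\det G(h)\qquad\text{almost everywhere.} \tag{14}$$
The standard mollifications $S_n$ of $S$ are smooth and uniformly bounded. Each $\nabla S_n$ is bounded and positive semi-definite. Finally, $S_n\to S$ and $\nabla S_n\to G$ almost everywhere.

For a window length $L\in(0,\tau_\star]$, let $\chi(r)=\frac2L\sin^2(\pi r/L)$ on $[0,L]$. This is a probability density, and
$$\int_0^L\frac{(\chi')^2}\chi\,\mathrm dr=\frac{4\pi^2}{L^2}. \tag{15}$$
For $\tau\in[0,\tau_\star-L]$, write $\bar w(\tau)=\int_0^L\chi(r)\,w(\tau+r)\,\mathrm dr$, and define $\bar V(\tau)$ in the same way.

**Lemma 13.** *Under (10), for every $\tau\in[0,\tau_\star-L]$,*
$$(2+q)\,\bar V(\tau)\le\Big(2+\frac{8\pi^2}{L^2}\Big)\,w(\tau+L)+\mathcal F\big(A\beta(\tau+L)\big).$$

**Proof.** Put $b=A\beta(\tau+L)$ and $w_+=w(\tau+L)$. Let $(X,P)$ have the time-averaged law
$$\bar f=\int_0^L\chi(r)\,f_{\tau+r}\,\mathrm dr,$$
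and let $\bar\rho$ be the law of $X$. Write $\mathcal K=\mathbb E\,\mathrm{KL}(\mathrm{Law}(P\mid X)\,\|\,\rho_0)$. The chain rule, convexity of relative entropy and Lemma 12(a) give
$$\mathrm{KL}(\bar\rho\|\rho_0)+\mathcal K=\mathrm{KL}(\bar f\|\pi)\le\bar w(\tau)-\bar V(\tau)\le w_+-\bar V(\tau). \tag{16}$$
Fix $R>0$, and let $\nu$ be the probability density proportional to $e^{-b\mathcal C}\rho_0\mathbf 1_{\{\|h\|\le R\}}$. Let $S$, $G$ and $S_n$ be as above, for the transport from $\bar\rho$ to $\nu$.

*Step 1: the virial identity.* Let $u_n(h)=h-S_n(h)$. We have
$$u_n\cdot h=\tfrac12\big(\|h\|^2-\|S_n\|^2+\|u_n\|^2\big).$$
On the window, $\beta\le m$ and $A\beta\le b$. So (10) with $h'=S_n(h)$ gives
$$\beta\,u_n\cdot\nabla\mathcal C(h)\ge q\beta\,\mathcal C(h)-b\,\mathcal C(S_n)-\tfrac14\|u_n\|^2.$$
Insert these two relations in Lemma 12(c), with the weight $\chi$ shifted to $[\tau,\tau+L]$. Writing $Y_n=S_n(X)$, we obtain
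$$q\bar V(\tau)\le\mathbb E\Big[\|P\|^2-P^\top\nabla S_n(X)P-\tfrac12\|X\|^2+\tfrac12\|Y_n\|^2+b\,\mathcal C(Y_n)\Big]+\mathcal R_n, \tag{17}$$
where
$$\mathcal R_n=\int_0^L\mathbb E\Big[\chi'(r)\,u_n(h_{\tau+r})\cdot p_{\tau+r}-\tfrac14\chi(r)\,\|u_n(h_{\tau+r})\|^2\Big]\mathrm dr.$$

*Step 2: the remainder.* In $\mathcal R_n$ we may replace $p_{\tau+r}$ by $J_r=\mathbb E[p_{\tau+r}\mid h_{\tau+r}]$. A law with mean $J$ has relative entropy at least $\frac12\|J\|^2$ with respect to $\rho_0$. Hence
$$\mathbb E\|J_r\|^2\le2\,\mathrm{KL}(f_{\tau+r}\|\pi)\le2w_+ .$$
Since $\chi'\,u\cdot J-\frac14\chi\|u\|^2\le(\chi')^2\|J\|^2/\chi$, equation (15) gives $\mathcal R_n\le8\pi^2w_+/L^2$.

Now let $n\to\infty$ in (17). We use Fatou's lemma for the non-negative term $P^\top\nabla S_n(X)P$, and bounded convergence for the terms in $Y_n$. With $Y=S(X)\sim\nu$, this gives
$$q\bar V(\tau)\le\mathbb E\Big[\|P\|^2-P^\top G(X)P-\tfrac12\|X\|^2+\tfrac12\|Y\|^2\Big]+b\int\mathcal C\,\mathrm d\nu+\frac{8\pi^2}{L^2}w_+. \tag{18}$$

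*Step 3: from kinetic energy to entropy.* Let $\Sigma=\mathbb E[PP^\top\mid X]$, which is almost surely positive definite. The centred Gaussian maximises entropy for a given second-moment matrix, so
$$\operatorname{tr}\Sigma-d-\log\det\Sigma\le2\,\mathrm{KL}(\mathrm{Law}(P\mid X)\,\|\,\rho_0).$$
Applying $x\ge1+\log x$ to the eigenvalues of $\Sigma^{1/2}G\Sigma^{1/2}$ gives $\operatorname{tr}(\Sigma G)\ge d+\log\det\Sigma+\log\det G$. Together, these inequalities yield
$$\mathbb E\big[\|P\|^2-P^\top G(X)P\big]\le2\mathcal K-\mathbb E\log\det G(X).$$
By (14),
$$\mathbb E\log\det G(X)=\mathrm{KL}(\bar\rho\|\rho_0)-\mathrm{KL}(\nu\|\rho_0)-\tfrac12\mathbb E\|X\|^2+\tfrac12\mathbb E\|Y\|^2,$$
and every term on the right is finite. The expectation in (18) is therefore at most
$$2\mathcal K-\mathrm{KL}(\bar\rho\|\rho_0)+\mathrm{KL}(\nu\|\rho_0)\le2\big(w_+-\bar V(\tau)\big)+\mathrm{KL}(\nu\|\rho_0),$$
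where we used (16). Finally,
$$\mathrm{KL}(\nu\|\rho_0)+b\int\mathcal C\,\mathrm d\nu=-\log\int_{\|h\|\le R}e^{-b\mathcal C}\,\mathrm d\rho_0,$$
which tends to $\mathcal F(b)$ as $R\to\infty$. Substituting in (18) proves the lemma. $\blacksquare$

### A.2 Proof of Theorems 3 and 7

The lower bound in (11) is (5). For the upper bound, take $L=18/\sqrt\varepsilon$. The assumptions on $\alpha$ and $\eta$ give
$$\frac{\tilde\alpha}\alpha\le1+\frac\varepsilon8,\qquad\frac{4\pi^2}{L^2}\le\frac\varepsilon8,\qquad\tilde\alpha L\le\frac98\cdot\frac{18\,\varepsilon}{162}=\frac\varepsilon8 .$$
If $\tau_\star\le L$, Lemma 12(b) gives $w(\tau_\star)\le e^{\varepsilon/8}c_s$, which suffices.

Otherwise, let $\tau\in[0,\tau_\star-L]$. Lemma 12(b) gives
$$\bar w'(\tau)\le\tilde\alpha\bar V(\tau),\qquad w(\tau+L)\le e^{\varepsilon/8}w(\tau)\le e^{\varepsilon/8}\bar w(\tau).$$
Combine these with Lemma 13, and use $2e^{3\varepsilon/8}\le2+\varepsilon$ for $\varepsilon\le1$. We get
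$$\bar w'(\tau)\le\alpha\kappa\,\bar w(\tau)+\frac{\alpha\,e^{\varepsilon/8}}{2+q}\,\mathcal F\big(Ae^{\alpha(\tau+L)}\big).$$
Grönwall's inequality and the substitution $b=e^{\alpha(\tau+L)}$ yield
$$\bar w(\tau_\star-L)\le m^\kappa\,\bar w(0)+\frac{e^{\varepsilon/8}}{2+q}\int_1^m\Big(\frac mb\Big)^\kappa\mathcal F(Ab)\,\frac{\mathrm db}b.$$
We also have $\bar w(0)\le w(L)\le e^{\varepsilon/8}c_s$ and $w(\tau_\star)\le e^{\varepsilon/8}\bar w(\tau_\star-L)$. Since $e^{\varepsilon/4}\le1+\varepsilon$, the bound (11) follows. $\blacksquare$

### A.3 Remaining proofs

**The three cases of (10).** The first case is the gradient inequality for the convex function $\mathcal C+\|\cdot\|^2/(4m)$. For the other two, write $x=\mathcal C(h)$ and $y=\mathcal C(h')$. If $x=0$, then $\nabla\mathcal C(h)=0$ and (10) is immediate, so assume $x>0$.

If $\mathcal C^{1/r}$ is convex, its gradient inequality and Young's inequality give, for any $\vartheta>0$,
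$$(h-h')\cdot\nabla\mathcal C(h)\ge rx-rx^{1-1/r}y^{1/r}\ge\big(r-(r-1)\vartheta\big)x-\vartheta^{1-r}y.$$
Take $\vartheta=(r-q)/(r-1)$.

If $\log\mathcal C$ is convex, then $(h-h')\cdot\nabla\mathcal C(h)\ge x\log(x/y)\ge qx-e^{q-1}y$. $\blacksquare$

**Proof of Corollary 4.** For (i), integrate the two powers of $b$ in (11), and note that $3(1-\kappa)=1-\varepsilon$. For (ii), use $\mathcal F(b)\le\min\{bc_s,\mathcal F(m)\}$ on $[1,m]$, together with
$$\int_0^\infty\frac{\min\{bc_s,\mathcal F(m)\}}{b^{1+\kappa}}\,\mathrm db=\frac{c_s^\kappa\,\mathcal F(m)^{1-\kappa}}{\kappa(1-\kappa)}.$$
Since $\kappa(1-\kappa)\ge5/36$, the resulting constant is at most $\frac32(1+\frac{12}5)<6$. $\blacksquare$

**Proof of Proposition 5.** The function $\mathcal C^{1/r}$ is the Euclidean norm of an affine map, so it is convex. Also $\mathcal C\le((h^1)^2+1)^{r/2}$, which gives $c_s=O_r(1)$. The slab $\{|h^1|\le m^{-1/r}\}$ has $\rho_0$-mass at least $m^{-1/r}/e$, and $m\mathcal C\le2^{r/2}$ on it. Hence $\mathcal F(m)\le\frac1r\log m+2^{r/2}+1$.

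Under (7), each pair $(h^i,p^i)$ with $i\ge2$ rotates, and so contributes nothing to $B_T=\frac12(\|\zeta_T\|^2-\|\zeta_0\|^2)$. It follows that
$$\mathbb EW\ge\mathbb E\big[\tfrac12(p^1_T)^2+m|h^1_T|^r\big]-1.$$
The first pair evolves by an area-preserving bijection of the plane, so its density remains at most $1/(2\pi)$. Put $x=m^{-1/(2+r)}$. The rectangle $\{|h^1|\le x,\ |p^1|\le\pi/(4x)\}$ has area $\pi$, and hence probability at most $1/2$. Outside it, the bracket is at least
$$\min\Big\{mx^r,\frac{\pi^2}{32x^2}\Big\}=\frac{\pi^2}{32}\,m^{2/(2+r)}.$$
The claim follows because $\pi^2/64>1/7$. $\blacksquare$

## Appendix B. Examples

**Proof of Proposition 8.** We work in an eigenbasis of $H$, and constants may depend on $\omega$.

(i) A Gaussian integral gives
$$\mathcal F_s(b)=\frac12\sum_{i=1}^m\Big(\log(1+b\lambda_i)+(h^\star_i)^2\frac{b\lambda_i}{1+b\lambda_i}\Big).$$
Since $x/(1+x)\le\log(1+x)$, we have
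$$\mathcal F_s(b)\le\sum_{i=1}^m\log(1+bi^{-\omega})\le b^{1/\omega}\int_0^\infty\log(1+x^{-\omega})\,\mathrm dx\lesssim b^{1/\omega}. \tag{19}$$
The terms with $i\le m^{1/\omega}$ give $\mathcal F_s(m)\ge\frac12\lfloor m^{1/\omega}\rfloor\log2$.

(ii) Gradient flow gives $h_T=h^\star+e^{-TH}(h_0-h^\star)$. Therefore
$$\mathbb E_s\,\mathcal C_s(h_T)\ge\frac12\sum_{i=1}^m\lambda_ie^{-2\lambda_iT}.$$
The mean of (3) is at least
$$\sum_{i=1}^m\Big(\lambda_iT-\tfrac12\big(1-e^{-2\lambda_iT}\big)\Big)\ge\max\{0,T-\tfrac12\},$$
because each summand is non-negative and $\lambda_1=1$.

Let $T_m=m^{\omega/(2\omega-1)}$. If $T\ge T_m$, the second estimate proves the claim. If $T<T_m$, let $n=\lceil m^{1/(2\omega-1)}\rceil$, so that $2n\le m$ for large $m$. For $n\le i<2n$ we have $\lambda_iT\le1$. The first estimate then gives
$$\mathbb E_sW\ge\tfrac12\,m\,n\,(2n)^{-\omega}e^{-2}\gtrsim T_m .$$

(iii) Here $\sqrt{\mathcal C_s}$ is convex and $c_s\le\sum_i\lambda_i\lesssim1$. By taking $q$ close to $2$ and $\varepsilon$ small, we can make $\kappa>1/2$ as close to $1/2$ as we wish, with $A$ and $\alpha$ independent of $m$ and $d$. By (11) and (19),
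$$\mathbb E_sW\lesssim m^\kappa\Big(1+\int_1^mb^{1/\omega-1-\kappa}\,\mathrm db\Big).$$
If $\omega<2$, choose $\kappa<1/\omega$. This gives $O(m^{1/\omega})$, which matches the lower bound (5). If $\omega\ge2$, the integral is bounded, and we choose $\kappa\le1/2+\varepsilon'$. $\blacksquare$

**Proof of Proposition 9.** Under $\nu=\mathcal N(Rh^\star,\mathrm{Id})$ with $R\ge0$, the mean of $\mathcal C_s$ is at most $e^{1/2-R\gamma}$. Taking $R=0$ gives $c_s\le\sqrt e$. For $b\ge1$, taking $R=\gamma^{-1}\log b$ in the variational formula for $\mathcal F_s$ gives
$$\mathcal F_s(b)\le\frac{\log^2b}{2\gamma^2}+\sqrt e .$$
The function $\log\mathcal C_s$ is convex, so Theorem 3 applies with $\varepsilon=1$, $q=\log m$ and $A=m/e$. Then $\kappa(2+q)=3$ and $m^\kappa\le e^3$. Hence
$$\mathbb E_sW\le2e^3\big(\sqrt e+\tfrac13\mathcal F_s(m^2)\big)=O(\gamma^{-2}\log^2m).$$
Since $\mathcal L_s\le\mathcal C_s$, the version of (4) in expectation concludes the proof. $\blacksquare$

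**Proof of Proposition 10.** We have $\|\nabla_hF_h(x)\|\le1$. The Hessian $\nabla_h^2F_h(x)$ is block diagonal, with blocks $n^{-1/2}a_j\sigma''(w_j\cdot x)\,xx^\top$, so its operator norm is at most $n^{-1/2}$. Thus
$$\nabla^2\hat\ell=l_y''\,\nabla F_h\nabla F_h^\top+l_y'\,\nabla^2F_h$$
has its spectrum in $[-Rn^{-1/2},2R]$. If $n\ge4R^2m^2$, then $\nabla^2\mathcal C_s\succeq-\mathrm{Id}/(2m)$. So $\mathcal C_s+\|\cdot\|^2/(4m)$ is convex, and (10) holds with $q=A=1$. $\blacksquare$
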